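\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Pl}{(\mathcal P_\lambda)}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal thin torsion rods in convex domains are convex tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the geometry of optimal thin torsion rods in an arbitrary convex design region. For every mass, the material occupies a convex set from which exactly one convex hole is removed. Its density has an explicit positive lower bound, homogenized regions included. No symmetry or regularity is assumed. The same proof shows that a Bingham fluid in a convex pipe has a single moving plug, and that this plug is convex. The level lines between the two convex boundaries are star-shaped, but a counterexample shows that they need not be convex.
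\end{abstract}

\noindent\textbf{Key words.} Optimal design, torsion, free boundary, convexity, Bingham fluid.

\noindent\textbf{AMS subject classifications.} 49Q10, 35R35, 35J70, 74P05.

\section{Introduction}
Several models of plane mechanics lead to a problem of the form
$$
\inf_{u\in W^{1,1}_0(D)} J(u),\qquad J(u)=\int_D[\varphi(\nabla u)-\lambda u]\,dx, \leqno\Pl
$$
where $D\subset\RR^2$ is bounded and open, $\lambda>0$, and $\varphi$ is a radial convex function with a conical point at the origin. Because of this singularity, solutions are constant on sets of positive area, called plateaus. In applications, the plateaus are usually what one wants to find.

\medskip
Our main example is the optimal design of thin torsion rods \cite{BFLS,ABFL}, for which
\begin{equation}\label{rod}
\varphi(z)=\begin{cases}\frac12(|z|^2+1)&\text{if }|z|\ge1,\\ |z|&\text{if }|z|\le1.\end{cases}
\end{equation}
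The optimal density of material is $\varrho=\min(1,|\nabla u|)$. Plateaus are void, and the set $\{0<\varrho<1\}$ is filled with homogenized material. A second example is $\varphi(z)=|z|+\frac12|z|^2$, which describes a Bingham fluid in a pipe of section $D$. Its plateaus are the rigid zones, whose study goes back to Mosolov and Miasnikov \cite{MM}.

\medskip
Goodman, Kohn and Reyna \cite{GKR} computed optimal sections for the analogous problem with two materials. Kawohl, Star\'a and Wittum \cite{KSW} analyzed that problem, relying on a star-shapedness of the level sets which they obtained in symmetric domains. For \eqref{rod} and a convex $D$, the material concentrates on the boundary of the Cheeger set as the mass vanishes \cite{BFLS}. Alibert, Bouchitt\'e, Fragal\`a and Lucardesi \cite{ABFL} studied the special solutions, that is, those without homogenized region. They obtained the convexity of the plateau of such a solution under a priori assumptions on its topology and smoothness. Uniqueness was proved by Bouchitt\'e and Bousquet \cite{BB}, see also \cite{Ll}. Phan and Galusinski \cite{PG} computed optimal rods with a semi-implicit Arrow--Hurwicz scheme, and asked how the nature of the design depends on $D$. Their paper is our starting point.

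For the Laplacian in a convex domain, the level sets are convex by a theorem of Makar-Limanov \cite{ML}. This property fails for the mean curvature equation \cite{Wa} and for some semilinear equations \cite{HNS}. For \eqref{rod}, there is the further difficulty that the equation is not elliptic where $|\nabla u|<1$. As far as we know, the number of holes of an optimal rod, their convexity, and the convexity of the level sets were all undecided for a general convex $D$.

\medskip
We settle these three questions. In Section \ref{s2} we show, for all the integrands above, that the support of $u$ and its set of maximum points are convex. In Section \ref{s3} a change of variables gives a lower bound for $|\nabla u|$ between these two sets, so there is no other plateau. Section \ref{s4} concludes that an optimal rod is a convex tube, and constructs a convex domain in which an intermediate level set is not convex. Section \ref{s5} is a short conclusion.

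\section{Variational problem and convexity of the free boundaries}\label{s2}
From now on $D$ is convex and $d=\diam D$. We assume that
\begin{equation}\label{f}
\varphi(z)=f(|z|),\quad f:[0,\infty)\to[0,\infty)\text{ convex},\quad f(0)=0,\quad f'(0)=1,\quad \lim_{q\to\infty}\frac{f(q)}q=\infty,
\end{equation}
and we write $a=f'$. Functions are extended by zero outside their domain.

We shall see that $\Pl$ has a least solution $u$, which is Lipschitz and nonnegative. It is the only solution if $f$ is strictly convex, and also for \eqref{rod} by \cite{BB}. We suppose $u\not\equiv0$, which means that $\lambda$ exceeds the Cheeger constant of $D$, and we set
$$
M=\max u,\qquad K=\{u=M\},\qquad \Omega=\{u>0\}.
$$

\begin{theorem}\label{T1}
Under these assumptions:
\begin{itemize}
\item[(i)] There is a disk $B$ of radius $1/\lambda$ such that $u$ is nonincreasing on every half-line issued from a point of $B$.
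\item[(ii)] The sets $K$ and $\Omega$ are convex.
\item[(iii)] $\Per(K)=\lambda|K|$, and $K=K_0+\overline B(0,1/\lambda)$ for a convex set $K_0$ of area $\pi/\lambda^2$. In particular $\partial K$ is $C^{1,1}$, with curvature at most $\lambda$.
\end{itemize}
\end{theorem}

The proof needs a property of smooth problems and two lemmas. We call the data \emph{regular} if $\partial D$ is smooth with positive curvature and, in place of \eqref{f}, $f(q)=\int_0^qa$ with $a$ smooth and odd and $a'$ between two positive constants. The solution is then smooth on $\overline D$, positive in $D$, and has no critical point on $\partial D$ \cite{GT}. It satisfies $\Div\sigma=-\lambda$, where $\sigma=\nabla\varphi(\nabla u)$. Away from critical points we write $\nabla u=qn$ with $q>0$, $|n|=1$, and we put
\begin{equation}\label{PS}
E(q)=qa(q)-f(q),\qquad P=E(q)+\lambda u,\qquad S=-a(q)-\lambda\,x\cdot n .
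\end{equation}
Since $E'=qa'$, the function $E$ is nonnegative and increasing, and
\begin{equation}\label{dP}
dP=q\,(da+\lambda\,n\cdot dx).
\end{equation}

The function $P$ and its upper bound below are due to Payne and Philippin \cite{PP}. The first step of the next proof is the nodal line argument of Payne \cite{Pa} and of Cabr\'e and Chanillo \cite{CC}. We combine it with a conjugate function.

\begin{proposition}\label{iso}
For regular data, $u$ has exactly one critical point $x_0$. Moreover:
\begin{itemize}
\item[(i)] For each unit vector $\nu$, the set $I_\nu=\{n=\nu\}$ is a smooth arc from $\partial D$ to $x_0$, at each point of which $dn\ne0$. Along this arc, oriented towards $x_0$, $P$ has a positive derivative and $S$ a negative one.
\item[(ii)] In $\overline D\setminus\{x_0\}$,
\begin{equation}\label{star}
a(q)\le\lambda\,(x_0-x)\cdot n,\qquad P\le\lambda\max u .
\end{equation}
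\end{itemize}
\end{proposition}

\begin{proof}
Choose the axes so that $\nu=e_2$. The function $v=\partial_1u$ solves $\Div(A\nabla v)=0$ with $A=D^2\varphi(\nabla u)$. Its restriction to $\partial D$ has exactly two zeros, both simple. By the maximum principle, each component of $\{v\neq0\}$ in $\overline D$ meets $\partial D$. Hence $\{v>0\}$ and $\{v<0\}$ are connected.

If $v$ and $\nabla v$ vanished at an interior point, at least four sectors of alternating sign would meet there \cite{HW}. By the Jordan curve theorem, this contradicts connectedness. The maximum principle also excludes closed nodal curves. So $\mathcal N=\{v=0\}$ is one smooth arc with ends on $\partial D$, and $\nabla v\neq0$ on it. As the direction is arbitrary, all critical points of $u$ are nondegenerate.

Let $\psi=\sigma_2+\lambda x_2$. The equation gives $\nabla\psi=(\partial_1\sigma_2,-\partial_1\sigma_1)$, and $\partial_1\sigma=A\nabla v$. If we orient $\mathcal N$ by the tangent $\mathbf t=(\partial_2v,-\partial_1v)$, then
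$$
\nabla\psi\cdot\mathbf t=A\nabla v\cdot\nabla v>0 .
$$
Suppose that $u$ had two critical points, and take $e_1$ parallel to the line through them. Both would lie on $\mathcal N$ with the same value of $\psi$, which is impossible. So the maximum point $x_0$ is the only one.

At $x_0$ we have $\nabla\partial_2u\cdot\mathbf t=-\det D^2u<0$. Hence $I_\nu$ is the part of $\mathcal N$ which precedes $x_0$. On it, $S=-\psi$, and $dP=q\,d\psi$ by \eqref{dP}. This proves (i). Comparing with the limits of $S$ and $P$ at $x_0$ gives (ii).
\end{proof}

\begin{lemma}\label{approx}
Assume \eqref{f}. Let $(D_k,f_k)$ be regular data with $D_k\uparrow D$ and $f_k\to f$ locally uniformly. Then $\Pl$ has a least solution $u$. After extraction, there are $\lambda_k\uparrow\lambda$ such that the solutions $u_k$ for $(D_k,f_k,\lambda_k)$ converge uniformly to $u$. They have a Lipschitz bound depending only on $f$ and $\lambda d$, and $|\nabla u_k|\rightharpoonup|\nabla u|$ weakly$^*$ in $L^\infty$.
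\end{lemma}

Such $f_k$ exist: mollify the odd extension of $\min(a,k)$, add $q/k$, and integrate.

\begin{proof}
First let $\lambda_k\to\lambda$ be any sequence in $(0,\lambda]$. By \eqref{star}, $f_k(q)/q\le a_k(q)\le\lambda d$ for $q=|\nabla u_k|$. This gives the Lipschitz bound for large $k$. Let $u$ be a uniform limit of a subsequence. By lower semicontinuity and minimality,
$$
J(u)\le\liminf J(u_k)\le\limsup J(u_k)\le J(v)\qquad\text{for all }v\in C_c^\infty(D).
$$
Since $D$ is convex, dilation and mollification show that the infimum of $J$ on $C_c^\infty(D)$ equals that on $W_0^{1,1}(D)$. So $u$ is a solution and $J(u_k)\to J(u)$. Any weak$^*$ limit $\ell$ of $|\nabla u_k|$ satisfies $\ell\ge|\nabla u|$ and $\int f(\ell)\le\int f(|\nabla u|)$. As $f$ is strictly increasing, $\ell=|\nabla u|$.

Next, let $v$ and $v'$ be solutions for $\lambda$ and $\lambda'<\lambda$. The identity
$$
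J_{\lambda'}(\min(v,v'))+J_\lambda(\max(v,v'))=J_{\lambda'}(v')+J_\lambda(v)-(\lambda-\lambda')\int(v'-v)_+
$$
shows that $v'\le v$. By the first part, for each large $j$ we can choose $k_j>k_{j-1}$ so that the solution for $(D_{k_j},f_{k_j},\lambda-1/j)$ is within $1/j$ of a solution of $(\mathcal P_{\lambda-1/j})$. A limit of these functions solves $\Pl$ and lies below every solution.
\end{proof}

We now compare $u$ with a translate. For $\e>0$, let $u'=u(\cdot-\e e_1)$, $D'=D+\e e_1$ and $K'=K+\e e_1$.
\begin{itemize}
\item A \emph{right path} is a polygonal line in $\{u'>u\}$ ending at a point $y\in D'\setminus D$, followed by the half-line $y+\RR_+e_1$.
\item A \emph{left path} is a polygonal line in $\{u>u'\}$ ending at a point $y\in D\setminus D'$, followed by the half-line $y-\RR_+e_1$.
\end{itemize}
By convexity, the first half-line avoids $D$ and the second avoids $D'$.

\begin{lemma}\label{paths}
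A right path starts from every point of $\{u'>u\}$, and a left path from every point of $\{u>u'\}$. Right paths avoid $K$, left paths avoid $K'$, and a right path never meets a left path.
\end{lemma}

\begin{proof}
Let $O$ be a component of $\{u'>u\}$, so that $O\subset D'$. Suppose that $O\subset D$, and set $\eta=(u'-u)\mathbf 1_O$. Then $u+\eta$ and $u'-\eta$ are admissible in $D$ and $D'$, and their total energy is that of $u$ and $u'$. So both are solutions. This is absurd, since $u'$ is the least solution in $D'$. Thus $O$ contains a point outside $D$, which gives the right paths. Left paths are obtained symmetrically.

On a right path, $u<u'$ or $u=0$. So it avoids $K$ and the polygonal part of every left path, and symmetrically. It remains to consider two half-lines on the same horizontal line. Let $(\alpha,\alpha')$ be the trace of $D$ on that line. The right half-line starts at an abscissa $\ge\alpha'$ and the left one at an abscissa $<\alpha'$, so they are disjoint.
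\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) We may assume that the maximum points $x_k$ of $u_k$ converge to some $x_0$. By \eqref{star},
$$
\lambda_k(x_k-x)\cdot\nabla u_k\ge qa_k(q)\ge f_k(q)\ge|\nabla u_k|-o(1)
$$
uniformly. In the limit, $(y-x)\cdot\nabla u(x)\ge0$ a.e., for each $y\in B:=B(x_0,1/\lambda)$. This is (i).

\smallskip
(ii) By (i), $K$ and $\Omega$ are star-shaped about each point of $B$. In particular $(y,x_0]\subset\Omega$ for $y\in\overline\Omega$, so $\Omega$ is the interior of $\overline\Omega$. It therefore suffices to prove that $F=K$ and $F=\overline\Omega$ are convex.

Suppose that $F$ is not convex. Being star-shaped, it misses a boundary point of its convex hull. After a rigid motion, $F\subset\{x_2\ge0\}$ and the trace of $F$ on the axis $\{x_2=0\}$ has a gap. We identify this axis with $\RR$. Let $t_1\le t_2<t_3\le t_4$ be points of the trace such that $t_1,t_4$ are its extreme points and $(t_2,t_3)$ is a gap.

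\emph{Case $F=K$.} Take $0<\e<t_3-t_2$. Then
$$
t_1,\ t_3\in K\setminus K',\qquad t_2+\e,\ t_4+\e\in K'\setminus K,\qquad t_1<t_2+\e<t_3<t_4+\e .
$$
Join $t_1$ to $t_3$ by two segments with a common vertex in $B$. Join $t_2+\e$ to $t_4+\e$ by two segments with a common vertex in $B+\e e_1$. These broken lines lie in $K$ and $K'$ respectively. They are in the upper half-plane and their ends are interlaced. So, for generic vertices, they cross transversally an odd number of times.

Close the first broken line with left paths from $t_1$ and $t_3$, joined by a vertical segment far to the left. Close the second with right paths, joined far to the right. By Lemma \ref{paths}, this creates no new intersection between the two curves. But two closed plane polygons which meet only transversally do so an even number of times. This is a contradiction.

\emph{Case $F=\overline\Omega$.} Let $c=(t_2+t_3)/2$ and $y=c+\mu(x_0-c)$, with $\mu>0$ so small that $u=0$ on $[c,y]$. Take $\e=(1-\mu)(t_3-t_2)/2$. The points $y\pm\e e_1$ lie on $(t_2,x_0]$ and $(t_3,x_0]$, hence in $\Omega$. Thus $u'>u$ at $y$, and $u>u'$ at $y+\e e_1$.

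Let $\gamma_+$ be the segment $[c,y]$ followed by a right path. Let $\gamma_-$ be the segment $[c,y]+\e e_1$ followed by a left path. Both paths lie in $\{x_2>0\}$. The segments $(c,y]\pm\e e_1$ lie in the triangle $t_2t_3x_0$, above its base, hence in $D$. So $(c,y]\subset D'\cap\{u=0\}$, and this segment avoids the left path. Likewise its translate lies in $D\cap\{u'=0\}$ and avoids the right path.

Hence $\gamma_+$ and $\gamma_-$ are disjoint. However, $\gamma_+$ starts to the left of $\gamma_-$ and goes to infinity on the right, while $\gamma_-$ goes to infinity on the left. Their ends are interlaced on the boundary of a large half-disk, which is a contradiction.

\smallskip
(iii) For $0<t<M$ we have $J(u)\le J(\min(u,t))$. A bounded set containing the convex set $K$ has perimeter at least $\Per(K)$. So the coarea formula gives
$$
(M-t)\Per(K)\le\int_{\{u>t\}}|\nabla u|\le\int_{\{u>t\}}\varphi(\nabla u)\le\lambda(M-t)\,|\{u>t\}| .
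$$
Letting $t\to M$, we get $\Per(K)\le\lambda|K|$. On the other hand, perturbing $u$ by small multiples of $\eta\in C_c^\infty(\operatorname{int}K)$ gives $\lambda\int\eta\le\int|\nabla\eta|$. So $K$ is its own Cheeger set, with constant $\lambda$.

By \cite[Theorem 1]{KL}, the Cheeger set of a plane convex body with Cheeger constant $\lambda$ is $K_0+\overline B(0,1/\lambda)$, where $K_0$ is the inner parallel set at distance $1/\lambda$, and $|K_0|=\pi/\lambda^2$. This ends the proof.
\end{proof}

\begin{remark}
Proposition \ref{iso} does not use the conical point. If $f$ is strictly increasing with $f'(0)=0$, the same proof shows that $u$ is nonincreasing along the half-lines issued from one point. For the two-material problem of \cite{KSW}, this gives star-shaped level sets in every convex domain.
\end{remark}

\begin{remark}
Relating the shape of a free boundary to that of the fixed boundary by nodal arguments is classical for the Bernoulli problem, see \cite{Ac}. Finite translations allow us to do so without ellipticity and without any regularity of $\partial K$ or $\partial\Omega$.
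\end{remark}

\section{Lower bound for the gradient}\label{s3}
Theorem \ref{T1} does not exclude plateaus at intermediate levels. To rule them out we need a lower bound for $|\nabla u|$ precisely where the equation degenerates. The idea is to use $P$ and the direction of the gradient as independent variables, which Proposition \ref{iso} allows.

This resembles the description of convex level sets by their support functions, see for instance \cite{LS}. However, replacing $u$ by $P$ removes both the convexity requirement and the mixed derivatives. We write $n=(\cos\theta,\sin\theta)$ and $w=1/q$.

\begin{lemma}\label{hodo}
For regular data, $(P,\theta)$ are local coordinates in $D\setminus\{x_0\}$. In these coordinates,
\begin{equation}\label{eqS}
S_P=-w,\qquad \beta\,S_{PP}+S_{\theta\theta}+S=0,\qquad\text{where }\beta=q^3a(q)a'(q).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Proposition \ref{iso}(i). Let $e=(-\sin\theta,\cos\theta)$. By \eqref{PS} and \eqref{dP}, $dS=-w\,dP-\lambda(x\cdot e)\,d\theta$. So $S_P=-w$ and $S_\theta=-\lambda x\cdot e$. From \eqref{dP} and the differential of the last identity,
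\begin{equation}\label{dx}
\lambda\,n\cdot dx=w\,dP-da,\qquad \lambda\,e\cdot dx=-dS_\theta-(S+a)\,d\theta .
\end{equation}
The equation $\Div\sigma=-\lambda$ reads $d(a\,e\cdot dx)=-\lambda(n\cdot dx)\wedge(e\cdot dx)$, that is,
$$
w\,dP\wedge(e\cdot dx)=a\,d\theta\wedge(n\cdot dx).
$$
Inserting \eqref{dx}, we find $w(S_{\theta\theta}+S+a)=a(w-a'q_P)$. We conclude with $q_P=q^2S_{PP}$.
\end{proof}

The coefficient in \eqref{eqS} equals $-\Phi'(w^2)$, where $\Phi(t)=a(t^{-1/2})^2$. This suggests the hypothesis
$$
\Phi\text{ is convex on }(0,\infty). \leqno(H)
$$
It holds for \eqref{rod}, where $\Phi(t)=\max(1,1/t)$. It also holds for $a(q)=1+q^p$ with $p>0$, that is, for Bingham and Herschel--Bulkley fluids.

\begin{theorem}\label{T2}
Assume \eqref{f} and $(H)$. Then $|\nabla u|$ has a positive essential infimum on each compact subset of $\Omega\setminus K$. For the integrand \eqref{rod},
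\begin{equation}\label{low}
|\nabla u|\ge\frac1{(\lambda d)^2}\qquad\text{a.e. in }\Omega\setminus K .
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho$ be the inradius of $K_0$. Since $|K_0|\le\rho\Per(K_0)\le\pi\rho d$, we have $\rho\ge1/(\lambda^2d)$. We choose the origin so that $B(0,\rho+1/\lambda)\subset K$.

\smallskip
\emph{Step 1: an approximation which preserves $(H)$.} Replace $\Phi$ on $(0,1/k)$ by a supporting line at $1/k$, and call the result $\widetilde\Phi_k$. The function
$$
t\mapsto\max\Big(\widetilde\Phi_k(t)-\frac tk,\ \frac1{kt}\Big)
$$
is convex and strictly decreasing, and it equals $1/(kt)$ near $0$ and near $\infty$. A smooth average of its dilates, with factors tending to $1$, gives a smooth convex $\Phi_k$ with $\Phi_k'<0$. Moreover $\Phi_k\to\Phi$ locally uniformly.

The functions $a_k(q)=\Phi_k(q^{-2})^{1/2}$ are linear near $0$ and near $\infty$, so they define regular data. Let $u_k$ be given by Lemma \ref{approx}. We omit the index $k$ on $q,w,P,S$. By convexity, $\beta_k=-\Phi_k'(w^2)$ is nonincreasing in $w$, and
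\begin{equation}\label{beta}
\beta_kw^2\le2\Phi_k(w^2/2)\le C\qquad\text{for }w\ge1 .
\end{equation}
Here and below, constants are independent of $k$. Fix $0<\delta<\lambda M/8$ and $0<\mu<\mu'<\lambda\rho$. Set
$$
R_k=\{x\in\overline{D_k}:\ \delta<P<\lambda M-\delta\}.
$$
For large $k$, the closure of $R_k$ does not contain the critical point of $u_k$.

\smallskip
\emph{Step 2: $\mu'\le S\le\lambda d$ in $R_k$ for large $k$.} The upper bound is clear. Let $t_k=\min_Ku_k$, so that $t_k\to M$ and $t_k<\max u_k$. Given a unit vector $\nu$, let $y$ minimize $x\cdot\nu$ over $\{u_k\ge t_k\}$, a set which contains $K$. Then
$$
y\in I_\nu,\qquad u_k(y)=t_k,\qquad y\cdot\nu\le-\rho-1/\lambda .
$$
By \eqref{star}, $E_k(q(y))\le\lambda_k(\max u_k-t_k)\to0$. Convexity gives $t\,a_k(q)\le f_k(t)+E_k(q)$ for all $t>0$. As $f'(0)=1$, it follows that $a_k(q(y))\le1+o(1)$. Hence $S(y)\ge\lambda\rho-o(1)$, uniformly in $\nu$.

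For large $k$, every $x\in R_k\cap I_\nu$ satisfies $P(x)<\lambda_kt_k\le P(y)$. So $S(x)>S(y)$ by Proposition \ref{iso}.

\smallskip
\emph{Step 3: a maximum principle.} Fix a smooth function $g\ge1$ on $(\delta,\lambda M-\delta)$. We take it equal to $1$ on $[2\delta,\lambda M-2\delta]$, and equal near each endpoint to the inverse square of the distance to it. Then $|g'|\le Cg^{3/2}$ and $|g''|\le Cg^2$. Put
$$
W=(S-\mu)\,g(P).
$$
Since $g$ blows up at the endpoints, $w/W$ attains its maximum $G$ over $R_k$ at a point $\bar x$. Suppose that $G>1/(\mu'-\mu)$. Then $w\ge g\ge1$ at $\bar x$, by Step 2.

If $\bar x\in\partial D_k$, then $E_k(q)=P>\delta$ at $\bar x$.

If $\bar x$ is interior, we differentiate \eqref{eqS} with respect to $P$:
$$
(\partial_w\beta_k)\,w_P^2+\beta_kw_{PP}+w_{\theta\theta}+w=0 .
$$
The first term is nonpositive, and $GW$ touches $w$ from above at $\bar x$. Using \eqref{eqS} again, we get at this point
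$$
0\le\beta_kW_{PP}+W_{\theta\theta}+W=-\mu g+\beta_k\big((S-\mu)g''-2wg'\big).
$$
Since $g\le w$, this gives $\mu\le C\beta_kw^{3/2}$. By \eqref{beta}, the right-hand side is at most $C\beta_k^{1/4}$.

In both cases,
\begin{equation}\label{alt}
E_k(q)\ge\delta\qquad\text{or}\qquad\beta_k(q)\ge c_0
\end{equation}
at $\bar x$, with a constant $c_0>0$. For $q\le1$ we have $E_k\le Cq$ and $\beta_k\le Cq^2$. So, for large $k$, \eqref{alt} implies $q\ge q_*$ with some $q_*\in(0,1)$ independent of $k$.

For \eqref{rod}, \emph{any} $q_*<1$ will do. Indeed, $E_k$ and $\beta_k$ are nondecreasing in $q$, and both tend to $0$ at $q_*$ because $\Phi=1$ on $(1,\infty)$.

We conclude that, in all cases, $G\le1/(q_*(\mu'-\mu))$.

\smallskip
\emph{Step 4: passage to the limit.} Consider a point where $4\delta\le\lambda u\le\lambda M-4\delta$. For large $k$, we have $P\ge2\delta$ there. If $P\le\lambda M-2\delta$, then $g=1$ and
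\begin{equation}\label{qk}
q\ge\frac{q_*(\mu'-\mu)}{\lambda d}.
\end{equation}
Otherwise $E_k(q)\ge\delta$, so $q\ge q_*$ and \eqref{qk} holds again. Since $|\nabla u_k|\rightharpoonup|\nabla u|$, the bound \eqref{qk} passes to $|\nabla u|$. This proves the first claim. For \eqref{rod}, let $q_*\to1$, $\mu\to0$, $\mu'\to\lambda\rho$ and $\delta\to0$. We obtain $|\nabla u|\ge\rho/d\ge(\lambda d)^{-2}$.
\end{proof}

\begin{remark}
Theorems \ref{T1} and \ref{T2} describe all the rigid zones of a Bingham or Herschel--Bulkley fluid flowing in a convex pipe. There is exactly one moving plug, namely the convex $C^{1,1}$ set $K$. The stagnant zone is the complement in $D$ of the convex set $\Omega$.
\end{remark}

\section{Application to optimal thin torsion rods}\label{s4}
In this section $\varphi$ is given by \eqref{rod}. For $s>0$, the problem considered in \cite{ABFL,PG} is
$$
m(s)=\inf\Big\{\int_D\varphi(\nabla u):\ u\in H_0^1(D),\ \int_Du=s\Big\}.
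$$
A minimizer solves $\Pl$ for $\lambda\in\partial m(s)$, and it is the only solution of $\Pl$ \cite{BB}. By duality \cite{ET}, a function $u\in H^1_0(D)$ solves $\Pl$ if and only if there is a field $\sigma\in L^2$ with
\begin{equation}\label{opt}
\Div\sigma=-\lambda,\qquad\sigma\in\partial\varphi(\nabla u)\ \text{ a.e.}
\end{equation}
In terms of the density, $\nabla u=\varrho\sigma$, with $\varrho=1$ where $|\sigma|>1$ and $\varrho=0$ where $|\sigma|<1$. The previous sections give our main result.

\begin{corollary}
Let $D$ be bounded and convex, and let $s>0$. There are an open convex set $\Omega\subset D$ and a convex body $K\subset\Omega$ of class $C^{1,1}$, with $\Per(K)=\lambda|K|$, such that the optimal density satisfies
$$
\varrho=0\ \text{ a.e. in }K\cup(D\setminus\Omega),\qquad \varrho\ge(\lambda\diam D)^{-2}\ \text{ a.e. in }\Omega\setminus K .
$$
\end{corollary}

Since the first and the last level sets of $u$ are convex, one expects the same of all the others. This is false.

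\begin{theorem}\label{T3}
There is a bounded convex domain $D$ in which the solution of $(\mathcal P_1)$ has a nonconvex superlevel set. One may take for $D$ a polygon, or a smooth domain with positive curvature.
\end{theorem}

We first build an exact solution in an unbounded domain. It has a homogenized core along the axis, and convexity is lost near the points where this core leaves the wall. The constants below produce a resonance at these points. As a result, a logarithmic term changes the sign of the curvature of the level lines near the core, but not that of the wall.

\begin{lemma}\label{exact}
There are a convex domain $D_\infty\subset\{(x,y):x>-1\}$, a function $U\in C^1(\overline{D_\infty})$ vanishing on $\partial D_\infty$, and a field $\sigma$ satisfying \eqref{opt} with $\lambda=1$, such that:
\begin{itemize}
\item[(i)] $y^2\le C(2+x)$ in $D_\infty$;
\item[(ii)] $|\nabla U|\ge1/3$ and $|y|-1\le|\sigma|\le|y|+2$;
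\item[(iii)] $U$ is not quasiconcave in some disk $B_*\subset D_\infty$ on which $\inf|\sigma|>1$.
\end{itemize}
\end{lemma}

\begin{proof}
We write $z=x+iy$ and set
$$
T=\tan\omega=\frac{\sqrt3}4,\qquad b=\frac{15}4 .
$$
Thus $\sin\omega=\sqrt{3/19}>1/3$ and $\omega<24^\circ$. Let $\delta>0$ be small. Until Step 5, all constants are independent of $\delta$. In the sector $\Sigma=\{0\le\arg\tau\le\pi/4\}$, define
$$
N(\tau)=b(1+\tau)^2+\frac\delta b\,\tau\log\frac\tau{1+\tau},\qquad
\zeta=\xi+i\eta=\sin\omega+\delta\int_0^\tau\frac{dt}{N(t)},
$$
$$
z=\delta\tau+i\sqrt{1-\zeta^2},\qquad \Theta=\frac\zeta{\sqrt{1-\zeta^2}} .
$$
The second term of $N$ is $O(\delta)$ uniformly. Hence $\zeta=\sin\omega+O(\delta)$ and $\Theta=T+O(\delta)$. Moreover
$$
\frac{dz}{d\tau}=\delta\Big(1-\frac{i\Theta}N\Big),\qquad\Big|\frac\Theta N\Big|\le\frac Tb+O(\delta)<\frac18 .
$$
So $\tau\mapsto z$ is bi-Lipschitz. Its image is the region between two graphs over $x\ge0$, both issued from $z_0=i\cos\omega$. The upper graph has inclination at least $37^\circ$. The lower one, denoted by $\Gamma$, is the image of $\tau\ge0$. On $\Gamma$, the function $\zeta$ is real and increasing, and $y=\sqrt{1-\zeta^2}$.

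\smallskip
\emph{Step 1: the region of full density.} In $z(\Sigma)$, put
$$
U=\re\int_{z_0}^z\zeta\,dz-\frac12(y^2-\cos^2\omega),\qquad\sigma=\nabla U=(\xi,-\eta-y).
$$
Then $\Div\sigma=-1$. We have $|\eta|\le\frac\delta2\im\tau$ and $\re\sqrt{1-\zeta^2}\ge\sqrt{1-\xi^2}$, so that
$$
\eta+y\ge\sqrt{1-\xi^2}+\tfrac\delta2\im\tau .
$$
Therefore $|\sigma|>1$ off $\Gamma$, and $U_y<0$. The level lines are graphs with slope $1/p$, where
$$
p=\frac{\eta+y}\xi\ge\frac1T-O(\delta).
$$
In particular, $U$ decreases along the upper boundary of $z(\Sigma)$. It increases along $\Gamma$, where $dU=\zeta\,d(x+\zeta)$. Hence $\{U=0\}$ is a graph $\gamma=\{y=Y(x),\ x\ge0\}$ issued from $z_0$. From $Y'=\xi/(\eta+Y)$ we get $Y'(0)=T$ and $Y^2\le C(1+x)$.

\smallskip
\emph{Step 2: the homogenized core.} Let $c=x+\sqrt{1-y^2}$. Along $\Gamma$, $c=x+\zeta$ increases from $\sin\omega$ to $\infty$. So we can define $F$ by $U=F(c)$ on $\Gamma$, and then $F'(c)=\zeta$. In the set $\{c\ge\sin\omega,\ y^2\le1-F'(c)^2\}$, put
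$$
U=F(c),\qquad\sigma=\big(\sqrt{1-y^2},-y\big).
$$
There $|\sigma|=1$, $\Div\sigma=-1$, and $\nabla U=\varrho\sigma$ with $\varrho=F'(c)/\sqrt{1-y^2}\in[\sin\omega,1]$. The functions $U$, $\nabla U$ and $\sigma$ are continuous across $\Gamma$. We extend the construction to $y<0$ by symmetry.

Let $D_\infty$ be the domain bounded by $\gamma$, its mirror image, and the circular arc $\{c=\sin\omega,\ |y|\le\cos\omega\}$. This arc has slope $T$ at $z_0$. Properties (i) and (ii) are clear. It remains to prove (iii) and the concavity of $Y$.

\smallskip
\emph{Step 3: curvature of the level lines.} In $z(\Sigma)$, let $Z=dz/d\zeta=N-i\Theta$. The second derivative of $U$ in the direction $(p,1)$ is $\re\big((p+i)^2/Z\big)-1=-H/|Z|^2$, where
$$
H=|Z|^2-\re\big((p+i)^2\overline Z\big).
$$
A level line is therefore a strictly concave graph where $H>0$, and a strictly convex graph where $H<0$. At $\tau=0$ we have $Z_0=b-iT$ and $p_0=1/T$. Our constants satisfy
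$$
H(0)=0,\qquad 2Z_0-(p_0+i)^2=\frac{19}3e^{-i\pi/3},\qquad\arg Z_0=\omega-\frac\pi6 .
$$
Write $r=|\tau|$, $L=1+|\log r|$ and $V=Z-Z_0$. For bounded $r$,
\begin{align}
H&=|V|^2+\frac{19}3\re\big(e^{i\pi/3}V\big)+O(|p-p_0|),\label{H}\\
V&=b(2\tau+\tau^2)+\frac\delta b\,\tau\Big(\log\tau-\frac i{\cos^3\omega}\Big)+O(\delta r^2L).\label{V}
\end{align}

\smallskip
\emph{Step 4: $H>0$ on $\gamma\setminus\{z_0\}$.} On $\gamma$ we have $p^2\le C(1+r)$, while $|Z|\ge r^2$. So $H\ge|Z|(|Z|-p^2-1)>0$ for $r\ge r_1$, with $r_1$ independent of $\delta$. Let now $r\le r_1$.

Since $\nabla U=(\sin\omega,-\cos\omega)+O(\delta r)$, the points of $\gamma$ satisfy $\arg(z-z_0)=\omega+O(\delta r)$. On the other hand,
$$
z-z_0=\delta\tau Z_0\Big(1+\frac{iT}{Z_0}\,\frac\tau{1+\tau}+O(\delta rL)\Big).
$$
The middle term in the parenthesis has positive imaginary part and modulus at most $\min(r,1)/8$. Hence the angle $\vartheta=\arg\tau-\pi/6$ satisfies
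\begin{equation}\label{ang}
-CrL\le\vartheta\le C\delta rL\qquad\text{on }\gamma .
\end{equation}
Along $\gamma$ we also have $|dp/dx|\le C|H|\le CrL$ and $x\le C\delta r$. Thus $p-p_0=O(\delta r^2L)$.

We insert \eqref{V} into \eqref{H}. Since $e^{i\pi/3}\tau=ire^{i\vartheta}$, the bounds \eqref{ang} give
\begin{align*}
|V|^2&\ge4b^2r^2-C\delta r^2L,\\
\re\big(e^{i\pi/3}\,b(2\tau+\tau^2)\big)&\ge-2br\sin\vartheta-br^2\ge-br^2-C\delta r^2L,\\
\re\Big(e^{i\pi/3}\tau\Big(\log\tau-\frac i{\cos^3\omega}\Big)\Big)&=\Big(\frac1{\cos^3\omega}-\frac\pi6\Big)r+O(r^2L^2).
\end{align*}
Note that no term $r\log r$ is left. We have $4b^2-\frac{19}3b=\frac{65}2$ and $\frac{19}{3b}\big(\cos^{-3}\omega-\frac\pi6\big)>1$. Consequently
$$
H\ge r^2+\delta r-C\delta r^2L^2\ge\big(2\sqrt\delta-C'\delta\big)\,r^{3/2},
$$
which is positive for small $\delta$. We fix such a $\delta$. Then $D_\infty$ is convex.

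\smallskip
\emph{Step 5: loss of convexity.} On $\Gamma$ we have $\tau=r$ and $p-p_0=O(r)$. By \eqref{H} and \eqref{V},
$$
H=\frac{19\delta}{6b}\,r\log r+O(r)\qquad\text{as }r\to0 .
$$
So $H<0$ at some point of $\Gamma\setminus\{z_0\}$. By continuity, $H<0$ in a closed disk lying strictly between $\Gamma$ and $\gamma$. In this disk, the superlevel sets of $U$ are the regions below strictly convex graphs. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $u_R$ solve $(\mathcal P_1)$ in the bounded convex domain $D_R=D_\infty\cap\{x<R\}$, with field $\sigma_R$ and density $\varrho_R$. We show that $\nabla u_R\to\nabla U$ in $L^2(B_*)$ as $R\to\infty$. Set
$$
v=U-u_R,\qquad\chi=\sigma-\sigma_R,\qquad\mathcal E(X)=\int_{D_X}\chi\cdot\nabla v\quad(1\le X\le R).
$$
Since $\varrho\ge1/3$,
\begin{equation}\label{mono}
\chi\cdot\nabla v=\frac{\varrho+\varrho_R}2|\chi|^2+\frac{\varrho-\varrho_R}2\big(|\sigma|^2-|\sigma_R|^2\big)\ge\frac16|\chi|^2 .
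\end{equation}
Moreover, $\nabla u_R$ differs from $\sigma_R$ by at most $1$, and only where $|\sigma_R|\le1$. The same holds for $U$. Hence
\begin{equation}\label{grad}
|\nabla v|\le|\chi|+2\ \text{ a.e.},\qquad|\nabla v|\le(1+1/t)|\chi|\ \text{ where }|\sigma|\ge1+t .
\end{equation}
We integrate $v_y$ vertically from the wall, using the second inequality for $|y|\ge3$ and the first for $|y|\le3$. As the section $\{x=X\}$ has length $O(\sqrt X)$, we get
$$
\int_{\{x=X\}}v^2\,dy\le C\big(X\mathcal E'(X)+1\big)\qquad\text{for a.e. }X .
$$
Since $\Div\chi=0$, it follows that
$$
\mathcal E(X)=\int_{\{x=X\}}v\chi_1\,dy\le C\Big(\sqrt X\,\mathcal E'(X)+\sqrt{\mathcal E'(X)}\Big).
$$

Fix $X_0\ge1$ with $B_*\subset D_{X_0}$, and suppose that $\mathcal E(X_0)\ge\e>0$. Then $\mathcal E\le C_\e\sqrt X\,\mathcal E'$ on $(X_0,R)$, so
$$
\mathcal E(R)\ge\e\exp\big(c_\e(\sqrt R-\sqrt{X_0})\big).
$$
But $\mathcal E(R)$ grows at most polynomially in $R$, by Lemma \ref{exact}, the inequality $J(u_R)\le0$ and Poincar\'e's inequality. Thus $\mathcal E(X_0)\to0$ as $R\to\infty$. The claimed convergence follows from \eqref{mono} and \eqref{grad}.

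Suppose that $u_R$ were quasiconcave along a sequence $R\to\infty$. Up to additive constants, a subsequence converges to $U$ a.e. in $B_*$. The continuous function $U$ would then be quasiconcave in $B_*$, contrary to Lemma \ref{exact}. So $D=D_R$ has the required property for large $R$.

Finally, exhaust this $D_R$ by convex polygons, or by smooth domains with positive curvature. As in Lemma \ref{approx}, the solutions are equi-Lipschitz and converge uniformly to $u_R$. They therefore eventually fail to be quasiconcave.
\end{proof}

\section{Conclusion}\label{s5}
In every convex design region and for every mass, the optimal thin torsion rod is a tube with a convex outer profile and a single convex hole. Homogenized material may occur in the wall of the tube, but its density is never below $(\lambda\diam D)^{-2}$. The convexity statement cannot be extended to the intermediate level sets.

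The proofs use the topology of the plane in an essential way. They do not decide for which domains and masses the density equals $1$ throughout the tube. They do show that the existence of a special solution in a convex domain is always a question about one ring between two convex curves.

\begin{thebibliography}{99}
\bibitem{Ac} A. Acker, \emph{On the geometric form of free boundaries satisfying a Bernoulli condition}, Math. Methods Appl. Sci., 6 (1984), 449--456.
\bibitem{ABFL} J.-J. Alibert, G. Bouchitt\'e, I. Fragal\`a and I. Lucardesi, \emph{A nonstandard free boundary problem arising in the shape optimization of thin torsion rods}, Interfaces Free Bound., 15 (2013), 95--119.
\bibitem{BB} G. Bouchitt\'e and P. Bousquet, \emph{On a degenerate problem in the calculus of variations}, Trans. Amer. Math. Soc., 371 (2019), 777--807.
\bibitem{BFLS} G. Bouchitt\'e, I. Fragal\`a, I. Lucardesi and P. Seppecher, \emph{Optimal thin torsion rods and Cheeger sets}, SIAM J. Math. Anal., 44 (2012), 483--512.
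\bibitem{CC} X. Cabr\'e and S. Chanillo, \emph{Stable solutions of semilinear elliptic problems in convex domains}, Selecta Math., 4 (1998), 1--10.
\bibitem{ET} I. Ekeland and R. Temam, \emph{Convex Analysis and Variational Problems}, North-Holland, 1976.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{GKR} J. Goodman, R. V. Kohn and L. Reyna, \emph{Numerical study of a relaxed variational problem from optimal design}, Comput. Methods Appl. Mech. Engrg., 57 (1986), 107--127.
\bibitem{HNS} F. Hamel, N. Nadirashvili and Y. Sire, \emph{Convexity of level sets for elliptic problems in convex domains or convex rings: two counterexamples}, Amer. J. Math., 138 (2016), 499--527.
\bibitem{HW} P. Hartman and A. Wintner, \emph{On the local behavior of solutions of non-parabolic partial differential equations}, Amer. J. Math., 75 (1953), 449--476.
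\bibitem{KL} B. Kawohl and T. Lachand-Robert, \emph{Characterization of Cheeger sets for convex subsets of the plane}, Pacific J. Math., 225 (2006), 103--118.
\bibitem{KSW} B. Kawohl, J. Star\'a and G. Wittum, \emph{Analysis and numerical studies of a problem of shape design}, Arch. Rational Mech. Anal., 114 (1991), 349--363.
\bibitem{Ll} B. Lledos, \emph{A uniqueness result for a non-strictly convex problem in the calculus of variations}, ESAIM Control Optim. Calc. Var., 29 (2023), article 87.
\bibitem{LS} M. Longinetti and P. Salani, \emph{On the Hessian matrix and Minkowski addition of quasiconvex functions}, J. Math. Pures Appl., 88 (2007), 276--292.
\bibitem{ML} L. G. Makar-Limanov, \emph{Solution of Dirichlet's problem for the equation $\Delta u=-1$ in a convex region}, Math. Notes, 9 (1971), 52--53.
\bibitem{MM} P. P. Mosolov and V. P. Miasnikov, \emph{Variational methods in the theory of the fluidity of a viscous-plastic medium}, J. Appl. Math. Mech., 29 (1965), 545--577.
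\bibitem{Pa} L. E. Payne, \emph{On two conjectures in the fixed membrane eigenvalue problem}, Z. Angew. Math. Phys., 24 (1973), 721--729.
\bibitem{PP} L. E. Payne and G. A. Philippin, \emph{Some maximum principles for nonlinear elliptic equations in divergence form with applications to capillary surfaces and to surfaces of constant mean curvature}, Nonlinear Anal., 3 (1979), 193--211.
\bibitem{PG} M. Phan and C. Galusinski, \emph{A semi-implicit scheme based on Arrow-Hurwicz method for saddle point problems}, arXiv:1712.03888, 2017.
\bibitem{Wa} X.-J. Wang, \emph{Counterexample to the convexity of level sets of solutions to the mean curvature equation}, J. Eur. Math. Soc., 16 (2014), 1173--1182.
\end{thebibliography}

\end{document}
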